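# ON THE BEST ALMOST SURE RATE OF LOWER CONFIDENCE LIMITS FOR THE INTEGRAL OF A SQUARED DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From a sample with density $f$ on the real line we construct lower confidence limits $L_n$ for $T(f)=\int f^2$ which are valid for every density and for all $n$ simultaneously. For every *bounded* $f$, with no smoothness assumed, the deficit $T(f)-L_n$ obeys an almost sure oracle inequality with leading constant one and remainder $o((n^{-1}\log\log n)^{1/2})$. The oracle minimizes bias plus $2(2\log\log n)^{1/2}$ asymptotic standard deviations over all symmetric unimodal kernels and all bandwidths.

Now consider the bounded densities whose squared $L_2$-modulus of continuity is dominated by a given concave function, corresponding to smoothness strictly between $0$ and $1/4$. On each such class the almost sure rate of $L_n$, and its constant, cannot be improved even by lower limits which use that function. Thus adaptation is free for lower limits. For point estimation on the same classes, its price is exactly a factor of two.

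*Key Phrases:* Almost sure rates; Integrated squared density; Confidence sequences; Adaptation.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with density $f$ on the real line, and let $\|\cdot\|$ be the norm of $L_2(-\infty,\infty)$. The parameter $T=T(f)=\|f\|^2$ determines the efficacy of the Wilcoxon test and the asymptotic variance $1/(12T^2)$ of the Hodges–Lehmann estimate. Cheng and Serfling (1979) found almost sure (a.s.) rates for the $L_2$ error of kernel density estimates, partly in order to control the a.s. fluctuations of estimates of $T$. They required smoothness of $f$ and a bandwidth matched to it.

For the $L_2$ error these requirements were removed by Stone (1984): at every bounded density, cross-validation is a.s. asymptotically as good as the best bandwidth. The theory for $T$ has gone differently. At smoothness $s<1/4$ the minimax rate is $n^{-4s/(4s+1)}$ (Bickel and Ritov (1988)), and ignorance of $s$ costs a power of $\log n$ in risk (Efromovich and Low (1996)). Adaptive estimates were given by Laurent and Massart (2000), Laurent (2005) and Giné and Nickl (2008), and sharp adaptive constants in white noise by Klemelä (2006). In adaptive testing the cost is a power of $\log\log n$ (Spokoiny (1996)). These results concern one sample size at a time. The time-uniform lower bounds of Farrell (1964) and Duchi and Haque (2024) concern regular parameters.

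We return to the a.s. question and seek a counterpart of Stone's theorem for $T$. We work with *lower* confidence limits. These are what is needed to guarantee the efficacy of a rank procedure, and no useful upper limits exist without assumptions on $f$ (Donoho (1988)).

Let $\mathcal K$ be the set of symmetric, unimodal, square integrable probability densities, the bandwidth being absorbed in the kernel. For $K\in\mathcal K$, let $U(K)$ be the average of $K(X_i-X_l)$ over the pairs in the sample (Hall and Marron (1987)). For $f\in L_2$ put

$$D(u)=D_f(u)=\tfrac12\|f(\cdot+u)-f\|^2,\qquad B(K)=\int K(u)D(u)\,du .$$

The density of $X_1-X_2$ is $T-D$, so $EU(K)=T-B(K)\le T$. For bounded $f$ and shrinking bandwidth, the leading terms of the variance of $U(K)$ are

$$\tau_n^2(K)=\frac{\sigma^2}{n}+\frac{2T\|K\|^2}{n^2},\qquad \sigma^2=4\operatorname{Var}f(X_1).$$

With $\ell_n=\log\log n$, define

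$$e_n(f)=\inf_{K\in\mathcal K}\{B(K)+2(2\ell_n)^{1/2}\tau_n(K)\}.$$

This is the natural target for someone who is told the best kernel. Under a law of the iterated logarithm, one must subtract $(2\ell_n)^{1/2}$ standard deviations to stay below the mean, and downward fluctuations then cost as much again.

We ask for three properties. The first makes $\{L_n\}$ a confidence sequence in the sense of Darling and Robbins (1967):

$$\text{(A)}\qquad P(L_n\le T\text{ for all }n)\ge1-\alpha\quad\text{for every density } f.$$

The second is that the target be met:

$$\text{(B)}\qquad T-L_n\le(1+o(1))e_n(f)+o((\ell_n/n)^{1/2})\ \text{ a.s.,}\quad\text{for every bounded } f.$$

The third is optimality among all procedures:

(C) On a given smoothness class, no lower limits have a smaller worst-case a.s. constant, even if they are designed for that class.

Theorem 1 gives (A) and (B). Theorem 2 gives (C) for classes of bounded densities defined by concave bounds on $D$, with smoothness strictly between $0$ and $1/4$. Theorem 3 treats point estimation on these classes. We know of no earlier result of type (B) or (C) for $T$.

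Maximizing penalized, downward biased estimates is the method of Laurent and Massart (2000). The difficulty is the constant. A union bound over about $\log n$ bandwidths turns the factor $2$ in $e_n(f)$ into $1+\sqrt2$. We avoid this loss by observing that the best bandwidth moves essentially monotonically, so that it cannot often move far. A bandwidth lying $(\log n)^\gamma$ grid points from a pilot choice is charged $(2(1+\gamma)\ell_n)^{1/2}$ standard deviations. It is needed so rarely that its downward fluctuations on those occasions are only $(2(1-\gamma)\ell_n)^{1/2}$ standard deviations, and $\sqrt{1+\gamma}+\sqrt{1-\gamma}\le2$.

**2. Properties of $L_n$.** We first reduce $\mathcal K$ to finitely many shapes, then form a limit from each kernel, and then combine these limits. The letters $C,c$ denote positive constants which may change from line to line. Write $K_h(u)=h^{-1}K(u/h)$. Let $\mathcal S$ be the countable set of step functions in $\mathcal K$ with finitely many steps and with rational breakpoints and values.

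LEMMA 1. *For each $\varepsilon>0$ there is a finite set $\mathcal S_\varepsilon\subset\mathcal S$ with the following property. If $K\in\mathcal K$ and $0<h\le\|K\|^{-2}$, then some $S\in\mathcal S_\varepsilon$ satisfies, for every density $f\in L_2$,*

$$B(S_h)\le(1+\varepsilon)B(K),\qquad \|S_h\|\le\|K\|+\varepsilon h^{-1/2}.$$

PROOF. By a change of scale take $h=1$. Let $1/\delta\ge10$ be an integer. We have

$$1-\frac{\sin y}{y}\ge(1-\delta)\min(1,\delta^2y^2). \tag{1}$$

Indeed, the left side is at least $y^2/8$ for $0<y\le2$. For $y\ge2$ it is at least $1-1/y$, and $(1-1/y)/y^2$ is decreasing there.

Write $K$ as a mixture of uniform densities on intervals $[-a,a]$. Form $K_1$ by replacing each component with $a>\delta^{-2}$ by the triangular density on $[-1/\delta,1/\delta]$. In terms of characteristic functions,

$$B(K)=(2\pi)^{-1}\int(1-\phi_K)|\phi_f|^2,$$

and the triangular density has $1-\phi(t)\le\min(1,t^2/\delta^2)$. Hence (1) gives $B(K_1)\le B(K)/(1-\delta)$. Also $\|K_1\|\le\|K\|+\delta^{1/2}\le2$, and $K_1$ vanishes off $[-\delta^{-2},\delta^{-2}]$.

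Next truncate $K_1$ at height $1/\delta$, replace it by its infimum on each interval of the grid $\delta^2\mathbb Z$, and round the values down to multiples of $\delta^3$. These operations lose mass at most $4\delta$, $2\delta$ and $2\delta$. Normalizing gives $S\le K_1/(1-8\delta)$, belonging to a finite subset of $\mathcal S$ which depends only on $\delta$. Since $D\ge0$, the assertion follows for small $\delta$. □

We proceed in stages $j\ge j_0$, with $j_0$ large. Put

$$n_j=\lceil\exp(j/\log j)\rceil,\qquad m=m(j)=\lfloor\log_2j\rfloor .$$

Then $n_{j+1}/n_j\to1$ and $\ell_{n_j}\sim\log j$. Of the first $n_j$ observations, the first $\lfloor n_j/j\rfloor$ form the *pilot sample*. The remaining $N$ form the *main sample*, and we write $\nu=\binom N2$.

Enumerate $\mathcal S$, starting with the uniform density on $[-\frac12,\frac12]$. Let $G_m$ consist of the kernels $k=S_h$ such that

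- $S$ is among the first $m$ shapes, and $1/m\le S\le m$ on its support;
- $h=e^{-i}$ for an integer $i=i(k)$ with $0\le i\le2^{m+3}$.

Thus $|G_m|\le9mj$.

For $k\in G_m$ put $\kappa=\max k$ and $k_{il}=k(X_i-X_l)$. Let $U,\hat\xi,\hat\eta$ be the averages of $k_{il}$, $k_{il}^2$ and $k_{il}k_{il'}$ over distinct indices in the main sample, and let $\mu,\xi,\eta$ be their expectations. Note that $\mu\le T$ and $\xi\le T\|k\|^2$. Put

$$s^2=\frac4N\{(1+m^{-1})\eta-\mu^2\}+\frac{\xi}{\nu},$$

and let $\hat s^2$ be the positive part of the same expression in $\hat\eta,U,\hat\xi$. Let $\mathcal M$ be the event that no two pairs with $k_{il}>0$ share an index. Define

$$\Lambda(k,z)=\begin{cases}U-(1+m^{-1})z\hat s-\kappa N^{-31/16},& h>N^{-7/4},\\[2pt] \{U-z\|k\|(U/\nu)^{1/2}-\kappa z^2/\nu\}\,1_{\mathcal M},& h\le N^{-7/4}.\end{cases}$$

This is nonincreasing in $z\ge0$.

LEMMA 2. (i) *For every density, every $k\in G_m$ and every $z\ge1$,*

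$$P(\Lambda(k,z)>T)\le e^{-z^2/2}+Cj^{-3},$$

*with $C$ absolute.*

(ii) *Let $f$ be bounded. Let $k_j\in G_{m(j)}$ be nonrandom kernels with shapes in a fixed finite set, bandwidths at most $1/n_j$, and $(\log j)^{1/2}\|k_j\|/n_j\to0$. Let $y_j,z_j\ge1$ be nonrandom and $O((\log j)^{1/2})$, and put $\tau=\tau_{n_j}(k_j)$. Then, outside an event of probability at most $e^{-y_j^2/2}+O(j^{-3})$,*

$$T-\Lambda(k_j,z_j)\le B(k_j)+(y_j+z_j)\tau+o\{(\log j)^{1/2}(\tau+n_j^{-1/2})\},$$

*where the last term is nonrandom.*

PROOF. *The case $h>N^{-7/4}$.* Partition the line into intervals whose length is half that of the support of $k$. Let $x_p$ be $N$ times the probability of the $p$-th interval, and put $A=\sum(x_p^2+x_p^3)\le2N^3$. Up to (5) below we divide $k$ by $\kappa$, which is harmless by homogeneity. Then $m^{-2}\le k\le1$ on its support, so

$$s^2\ge m^{-5}N^{-4}A. \tag{2}$$

Consider a product of factors $k_{il}$ over the edges of a connected multigraph on $r$ vertices, $2\le r\le5$. It vanishes unless all $r$ observations lie within four intervals of the first. Hence

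$$N^rE\prod k_{il}\le C\sum_p x_p^r, \tag{3}$$

and the right side is at most $CA^{5/3}$ when $A\ge1$.

If $A\le N^{1/32}$, then (3) and Markov's inequality give $P(\Lambda>0)\le CN^{-1/32}$, which suffices for (i). Assume now that $A>N^{1/32}$. By (3),

$$\operatorname{Var}\hat\eta\le CN^{-6}A^{5/3},\qquad \operatorname{Var}U+\operatorname{Var}\hat\xi\le CN^{-4}A,\qquad \mu^2\le\eta\le CN^{-3}A .$$

Thus $E|U^2-\mu^2|\le CN^{-7/2}A$ and $E|\hat s^2-s^2|\le CN^{-4}A^{5/6}$. By (2),

$$P(|\hat s^2/s^2-1|>1/(2m))\le Cm^6A^{-1/6}. \tag{4}$$

We next use the martingale method of Hall (1984) and the following theorem of Heyde and Brown (1970). If martingale differences $Y_l$ have total variance $b^2$ and conditional variances summing to $V$, then the Kolmogorov distance from $\sum Y_l/b$ to $N(0,1)$ is at most

$$C\Big\{b^{-4}\Big(\sum EY_l^4+\operatorname{Var}V\Big)\Big\}^{1/5}.$$

Put $g=k*f$, $\bar g=g-\mu$ and $H(x,y)=k(x-y)-g(x)-g(y)+\mu$. Then $\nu(U-\mu)=\sum Y_l$, where

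$$Y_l=(N-1)\bar g(X_l)+\sum_{i<l}H(X_i,X_l).$$

Let $\Gamma(x,y)=EH(x,X)H(y,X)$ and $\gamma(x)=E\bar g(X)H(x,X)$. The conditional variance of $Y_l$ is

$$(N-1)^2E\bar g^2+2(N-1)\sum_{i<l}\gamma(X_i)+\sum_{i,i'<l}\Gamma(X_i,X_{i'}).$$

Since $H$ and $\Gamma$ are degenerate, $\sum EY_l^4+\operatorname{Var}V$ is at most

$$C\{N^5E\bar g^4+N^5E\gamma^2+N^4E\Gamma(X_1,X_2)^2+N^3E\Gamma(X,X)^2+N^2EH^4\}.$$

On $L_2(f\,dx)$ let $\mathsf K$ be the operator with kernel $k(x-y)$ and $\mathsf P$ the centering projection, so that $H$ is the kernel of $\mathsf{PKP}$. We have

$$E\bar g^4\le16Eg^4,\qquad E\gamma^2\le2E(\mathsf Kg)^2+2Eg^4,\qquad EH^4\le CEk_{12}^4,$$

$$E\Gamma(X_1,X_2)^2=\operatorname{tr}(\mathsf{PKP})^4\le\operatorname{tr}\mathsf K^4,\qquad E\Gamma(X,X)^2\le E(g+\eta)^2\le4\eta .$$

The right sides correspond to connected graphs on $5,5,2,4$ and $3$ vertices. So (3) gives $\sum EY_l^4+\operatorname{Var}V\le CA^{5/3}$.

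Now $\operatorname{Var}U\le s^2$. Apply Chebyshev's inequality if $\operatorname{Var}U\le A^{-1/12}s^2$, and otherwise the Heyde–Brown theorem with (2). In either case, for $z\ge1$,

$$P(|U-\mu|>zs)\le e^{-z^2/2}+Cm^2A^{-1/30}. \tag{5}$$

The error terms in (4) and (5) are $O(j^{-3})$, and (i) follows.

Under the conditions of (ii), with $k$ restored to its original scale, $\mu\to T$ and $\eta\to\int f^3$. Therefore $s\le\tau+o(\tau+n_j^{-1/2})$. By (3), $A\ge cN^2\mu/\kappa\ge cN^{1/4}$. Finally $\kappa N^{-31/16}=O(N^{-1/16}\tau)$. So (ii) follows from (4) and (5).

*The case $h\le N^{-7/4}$.* We use the device of disjoint families (see Janson (1990)). For $t>0$ expand

$$e^{t\nu U}=\prod_{i<l}\{1+(e^{tk_{il}}-1)\}.$$

On $\mathcal M$ only products over disjoint pairs survive, and disjoint pairs are independent. Hence

$$E(e^{t\nu U}1_{\mathcal M})\le\exp\{\nu E(e^{tk_{12}}-1)\}.$$

The usual derivation of Bernstein's inequality from this bound yields

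$$P\big(\mathcal M,\ U>\mu+z(\xi/\nu)^{1/2}+\kappa z^2/\nu\big)\le e^{-z^2/2}.$$

If $\Lambda>T$, then $U>T\ge\mu$ and $U\|k\|^2\ge\xi$, so the displayed event occurs. This proves (i).

For (ii), boundedness of $f$ gives $P(\mathcal M^c)=O(N^3h^2)=O(N^{-1/2})$. We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator $I_a$ of a finite family is independent of the set of its non-neighbors. Then the family is within total variation $C(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums $EI_aEI_{a'}$ over neighbors, including $a=a'$, and $b_2$ sums $EI_aI_{a'}$ over distinct neighbors.

Apply this to the indicators that $k_{il}$ takes a given positive value, neighbors being those which share an index. Then $b_1+b_2=O(N^3h^2)$. So $\nu U$ is within total variation $O(N^{-1/2})$ of a variable $W$ with

$$Ee^{-tW}=\exp\{\nu E(e^{-tk_{12}}-1)\}\le\exp(-t\nu\mu+t^2\nu\xi/2),\qquad t>0.$$

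Outside an event of the permitted probability, $\mathcal M$ therefore holds and $U\ge u_0=\mu-y_j\|k\|(T/\nu)^{1/2}$.

Put $\beta=z_j\|k\|\nu^{-1/2}$. Then $\beta\to0$, $u_0\le T$ and $u_0\to T$. For large $j$ the function $u-\beta u^{1/2}$ increases on $[u_0,\infty)$, so

$$\Lambda\ge u_0-\beta T^{1/2}-\kappa z_j^2/\nu.$$

The last term is $O(\beta^2)=o(\beta)$, which proves (ii). □

We can now define $L_n$. At stage $j$ put $w(K)=\|K\|+n_j^{1/2}$ and $\lambda=j^3/n_j$. Let $U'(k)$ be the pair average in the pilot sample, and let $\hat k$ maximize $U'(k)-\lambda w(k)$ over $G_m$. Put

$$d(k)=1+|i(k)-2\log w(\hat k)|,\qquad z(k)=\{2\log(jm^4d(k))\}^{1/2},$$

$$L_n=\max\Big\{0,\ \max_{k\in G_m}\Lambda(k,z(k))\Big\},\qquad n_j\le n<n_{j+1}.$$

For $n<n_{j_0}$ put $L_n=0$.

THEOREM 1. *Let $0<\alpha<1$, and let $j_0$ be sufficiently large, depending only on $\alpha$. Then:*

(i) *Property* (A) *holds. Moreover, for every density, a.s. $L_n\le T$ for all large $n$.*

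(ii) *For every bounded density,*

$$T-L_n\le(1+o(1))e_n(f)+o((\ell_n/n)^{1/2})\quad a.s.$$

PROOF. (i) Condition on the pilot sample, which fixes the $z(k)$. There are at most $m$ shapes, and for each the sum of $1/d(k)$ over the bandwidths is $O(m)$. By Lemma 2(i),

$$P(L_{n_j}>T)\le\frac{Cm^2}{jm^4}+\frac{Cm}{j^2}.$$

This is summable in $j$, with $C$ absolute, and both assertions follow.

(ii) Constants may now depend on $f$. Fix $\varepsilon\in(0,1)$.

*Step 1: a nonrandom comparison kernel.* Define

$$\pi(v)=(8\log j)^{1/2}\Big(\frac{\sigma^2}{n_j}+\frac{2Tv^2}{n_j^2}\Big)^{1/2}+\frac v{n_j},\qquad R(K)=B(K)+\pi(\|K\|).$$

Then $\inf_{\mathcal K}R\sim e_{n_j}(f)$. Also $e_n(f)\to0$, since $D(u)\to0$ as $u\to0$. The slope of $\pi$ lies between $1/n_j$ and $C(\log j)^{1/2}/n_j$.

Given $K$ with $R(K)\le1$, let $K^*$ be the kernel supplied by Lemma 1 for $h=e^{-i}$, where $i=\lceil2\log w(K)\rceil$. Since $\|K\|\le n_j$, we have $K^*\in G_m$ for large $j$. Further,

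$$R(K^*)\le(1+C\varepsilon)R(K)+C\varepsilon(\log j/n_j)^{1/2}.$$

Let $k_j^0$ minimize $R$ over $G_m$, and put $k_j=(k_j^0)^*$. Using the last inequality twice gives

$$R(k_j)\le(1+C\varepsilon)e_{n_j}(f)+C\varepsilon(\log j/n_j)^{1/2}. \tag{6}$$

In particular the $k_j$ satisfy the conditions of Lemma 2(ii).

*Step 2: its distance from the pilot choice.* For $t>0$ let $k^t$ minimize $B(k)+t\|k\|$ over $G_m$, and put $v(t)=\|k^t\|$. This function is nonincreasing, and it is the same for all $j$ in the block $2^m\le j<2^{m+1}$. Put $t_j^-=1/(2n_j)$ and $t_j^+=2\lambda$.

Adding the inequalities which express the minimality of $k_j^0$ and of $k^t$ gives

$$\pi(\|k_j^0\|)-\pi(v(t))\le t(\|k_j^0\|-v(t)).$$

For large $j$ the slope of $\pi$ lies strictly between $t_j^-$ and $t_j^+$. Hence

$$v(t_j^+)\le\|k_j^0\|\le v(t_j^-). \tag{7}$$

Next, $\operatorname{Var}U'(k)\le Cj^2w(k)^2/n_j^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, a.s. for large $j$,

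$$|U'(k)-T+B(k)|\le\lambda w(k)/4\qquad\text{for all }k\in G_m.$$

Then $B(\hat k)+\frac34\lambda w(\hat k)\le B(k^t)+\frac54\lambda w(k^t)$. Adding $B(k^t)+tw(k^t)\le B(\hat k)+tw(\hat k)$ gives

$$(\tfrac34\lambda-t)w(\hat k)\le(\tfrac54\lambda-t)w(k^t).$$

Taking $t=t_j^+$ and $t=t_j^-$, we obtain

$$\tfrac13\{v(t_j^+)+n_j^{1/2}\}\le w(\hat k)\le3\{v(t_j^-)+n_j^{1/2}\}. \tag{8}$$

Since $i(k_j)=\lceil2\log w(k_j^0)\rceil$, relations (7) and (8) show that a.s., for large $j$,

$$d(k_j)\le d_j:=5+2\log\{v(t_j^-)/v(t_j^+)\}.$$

The numbers $d_j$ are nonrandom.

*Step 3: large distances are rare.* Within a block, the monotone function $\log v$ has total variation $O(2^m)$. Each interval $[t_j^-,t_j^+]$ has logarithmic length $O(m)$, while $\log n_{j+1}-\log n_j\ge c/m$. So no point lies in more than $Cm^2$ of these intervals. Consequently

$$d_j\le Cj,\qquad\sum_{2^m\le j<2^{m+1}}d_j\le Cm^22^m. \tag{9}$$

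Put

$$z_j^2=2\log(jm^4d_j),\qquad y_j^2=2\log(jm^4/d_j).$$

By (9), both are $O(\log j)$ and are eventually at least $1$, and

$$\sum_je^{-y_j^2/2}\le C\sum_mm^{-2}<\infty.$$

Moreover $d_j$ cancels in the sum of squares:

$$y_j+z_j\le\{2(y_j^2+z_j^2)\}^{1/2}=\{8\log(jm^4)\}^{1/2}\sim(8\log j)^{1/2}.$$

By Step 2, a.s. $L_{n_j}\ge\Lambda(k_j,z_j)$ for large $j$. Lemma 2(ii) and the Borel–Cantelli lemma now give

$$T-L_{n_j}\le(1+o(1))R(k_j)+o((\log j/n_j)^{1/2})\quad a.s.$$

Apply (6), note that $e_n(f)\sim e_{n_j}(f)$ for $n_j\le n<n_{j+1}$, and let $\varepsilon\to0$ along a sequence. □

REMARK. By (A), $1/(12L_n^2)$ is an upper confidence limit for $1/(12T^2)$ which remains valid under any stopping rule. The remainder in (B) is absorbed by $o(1)e_n(f)$ unless $\sigma=0$, that is, unless $f$ is uniform on some set. □

**3. Best possible rates.** Let $\Omega$ be the set of positive concave functions $\omega$ on $(0,\infty)$ for which there are exponents $0<a\le b<\frac12$ with $\omega(u)/u^a$ nondecreasing and $\omega(u)/u^b$ nonincreasing. Put $\omega(0)=0$. Let $W(\omega)$ be the set of bounded densities satisfying

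$$\limsup_{u\downarrow0}D_f(u)/\omega(u)\le1.$$

The choice $\omega(u)=Lu^{2s}$, $0<s<\frac14$, expresses smoothness $s$. Put

$$I_\omega(y)=\int(y-\omega(|u|))_+^2\,du,$$

and define $\psi_n(\omega)$, which depends on $f$ only through $T$, by

$$I_\omega(\psi_n(\omega))=16\,T\ell_n/n^2. \tag{10}$$

We use three elementary facts. First, $I_\omega(\omega(u))\asymp u\,\omega(u)^2$. Second, $I_\omega(y)/y^2$ is increasing, so multiplying the right side of (10) by $x\ge1$ multiplies the solution by at most $x^{1/2}$. Third, $\omega'\le\omega$ implies $\psi_n(\omega')\le\psi_n(\omega)$.

The lower bounds come from a random density which hides one bit at each scale. Reduction to a sequence of binary decisions is the approach of Duchi and Haque (2024). Random perturbations with a least favorable covariance are familiar from sharp testing theory (Ermakov (1990)). Auxiliary symbols from Section 2 are now released.

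Fix $\omega\in\Omega$ and $\varepsilon\in(0,1)$. Put

$$M_j=2j+1,\qquad\Delta_1=1,\qquad\Delta_{j+1}=\Delta_j/M_j^2,\qquad c_j=\Delta_j/M_j,$$

$$\delta_j=\frac{\omega(c_j)}{1+\varepsilon},\qquad N_j=\Big\lceil\{16\log j/I_\omega(\omega(c_j))\}^{1/2}\Big\rceil .$$

We have $\log(1/c_j)\asymp j\log j$ and $\omega(1)c_j^b\le\omega(c_j)\le\omega(1)c_j^a$. It follows that $\ell_{N_j}\sim\log j$ and that, for some $\beta>0$ and all large $j$,

$$\max\{\delta_j,\ N_j\Delta_j,\ (N_j^2\Delta_j)^{-1}\}\le N_j^{-\beta}. \tag{11}$$

Also $\delta_{j+1}/\delta_j\le(c_{j+1}/c_j)^a\to0$, so $\sum_{i>j}\delta_i=o(\delta_j)$.

For given $j$ write $M=M_j$, $Q=M^2$ and

$$r(t)=\{1-\omega(c_j|t|)/\omega(c_j)\}_+.$$

This function is convex on $(0,\infty)$, hence positive definite by Pólya's criterion. Thus

$$p_l=Q^{-1}\sum_{|i|<M}r(i/M)\cos(2\pi li/Q)\ge0,\qquad p_0\le2/M.$$

On the integers modulo $Q$ define

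$$v(i)=2\sum_{l=1}^{(Q-1)/2}\pm\Big(\frac{p_l}{1-p_0}\Big)^{1/2}\cos(2\pi li/Q).$$

The squared coefficients sum to $2$. By Hoeffding's inequality and a union bound, the signs can be fixed so that $\max v^2\le4\log(4Q)$. The vector $v$ has mean zero and cyclic autocorrelation

$$R(i)=Q^{-1}\sum_{i'}v(i')v(i'+i)=\frac{r(i/M)-p_0}{1-p_0},\qquad|i|<Q/2.$$

Put $q_j=Q^{-1}\sum_iR(i)^2$. Since $r$ is monotone on $[0,1]$, we have $Mq_j=\int r^2+O(1/M)$. The integral is bounded away from zero, so

$$\omega(c_j)^2q_j\Delta_j\sim I_\omega(\omega(c_j)). \tag{12}$$

Divide $[0,1)$ into *$j$-cells* of length $\Delta_j$, each made up of $Q$ cells of order $j+1$. In each $j$-cell let $g_j$ take, on these subcells, the values of $v$ after a uniform random cyclic shift and multiplication by a fair random sign. Let $\zeta_j$ be fair random bits. All these choices are independent. On $[0,1)$ put

$$f_{J-1}=1,\qquad f_j=f_{j-1}(1+\zeta_j\delta_j^{1/2}g_j)\quad(j\ge J),\qquad f=\lim f_j,$$

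and let these functions vanish elsewhere. For large $J$ the factors are positive and the product converges uniformly, with a nonrandom bound. The $j$-th factor preserves the mass of every $j$-cell. Hence $f$ is a bounded density and, with $J$ large enough,

$$T(f_j)=T(f_{j-1})(1+\zeta_j\delta_j),\qquad1\le T(f)\le1+\varepsilon. \tag{13}$$

LEMMA 3. *For every realization there is $\omega'\in\Omega$ with $\omega'\le\omega$ and $f\in W(\omega')\subset W(\omega)$, such that*

$$\psi_{N_j}(\omega')\le\psi_{N_j}(\omega)\le(1+\varepsilon)^2\delta_j\quad\text{for large }j,$$

*and $\psi_{N_j}(\omega')=o(\delta_j)$ along the indices with $\zeta_j=0$.*

PROOF. Put $d=f_j-f_{j-1}$ and $D_j(u)=\frac12\|d(\cdot+u)-d\|^2$. Always $D_j\le2\|d\|^2\le2\omega(c_j)$.

Let $u=tc_j$ with $0<t\le M^{1/2}$. The contribution of points $x,x+u$ in the same $j$-cell is bounded by that of the cyclic increments. The remaining $x$ occupy length $u$ at each cell boundary. With $\tilde R$ the linear interpolant of $R$, this gives

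$$D_j(u)\le\delta_jT(f_{j-1})\{1-\tilde R(tM)+2(t/M)\max v^2\}.$$

The function $1-r(t)$ is concave and is at least $\min(t,1)$. Hence, uniformly as $j\to\infty$,

$$D_j(u)\le(1+o(1))\min\{\omega(u),\omega(c_j)\},\qquad u\le M^{1/2}c_j. \tag{14}$$

Further, $D_j$ is linear on $[0,\Delta_{j+1}]$, because $d$ is constant on the cells of order $j+1$.

Choose $0<a'<a$ and $b<b'<\frac12$, and define

$$\omega_j(u)=\min\{\omega(u),\ \omega(\Delta_{j+1})(u/\Delta_{j+1})^{b'},\ \omega(c_j)(u/c_j)^{a'}\},$$

$$\omega'(u)=\min\Big\{\omega(u),\ u^{b'}+\sum_{j\ge J}\zeta_j\omega_j(u)\Big\}.$$

The series converges because $\sum c_j^{a-a'}<\infty$. Sums and minima preserve concavity and the two monotonicity conditions with exponents $a',b'$. So $\omega'\in\Omega$.

Let $\rho_j(u)=\max(1,\Delta_{j+1}/u,u/c_j)$ be the multiplicative distance from $u$ to $[\Delta_{j+1},c_j]$. The three terms defining $\omega_j$ give its value on this interval, below it and above it, respectively. The three facts about $D_j$ thus give, for $J$ large,

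$$D_j(u)\le\zeta_j\,\omega_j(u)\min\{1+o(1),\ 2\rho_j(u)^{-a'}\}. \tag{15}$$

Consecutive intervals are separated by the ratios $\Delta_j/c_j=M_j\to\infty$. Hence, if $j(u)$ indexes the interval nearest to $u$,

$$\sum_{j\ne j(u)}\rho_j(u)^{-x}\to0\quad(u\downarrow0),\qquad\text{for every }x>0. \tag{16}$$

Now $D_f(u)^{1/2}\le u^{1/2}+\sum_jD_j(u)^{1/2}$, while $\zeta_j\omega_j\le\omega'$ and $u=o(\omega'(u))$. So (15) and (16) show that $f\in W(\omega')$.

By (10), $I_\omega(\psi_{N_j}(\omega))\sim T\,I_\omega(\omega(c_j))$. Therefore

$$\psi_{N_j}(\omega)\le(1+o(1))(1+\varepsilon)^{1/2}\omega(c_j),$$

which gives the asserted inequalities.

Finally, $\omega_i\le\omega\rho_i^{-x}$ with $x=\min(a-a',b'-b)$. By (16), $\omega'(c_j)=o(\delta_j)$ along the indices with $\zeta_j=0$. Fix $y>0$. By concavity, along these indices $\omega'\le y\delta_j/2$ on $[0,t_jc_j]$ for some $t_j\to\infty$. Thus $I_{\omega'}(y\delta_j)/I_\omega(\omega(c_j))\to\infty$, and eventually $\psi_{N_j}(\omega')\le y\delta_j$. □

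LEMMA 4. *Let $T_n=T_n(X_1,\dots,X_n)$ be any statistics and let $0<\gamma<1$. There is a realization $f$ such that, a.s. under $f$, one of the following holds for infinitely many $j$:*

(a) $\zeta_j=0$ *and* $T_{N_j}-T(f)\ge(1-\varepsilon)\gamma\delta_j$;

(b) $\zeta_j=1$ *and* $T(f)-T_{N_j}\ge(1-\gamma)\delta_j$.

PROOF. Work under the joint law of the random choices and the observations. Guess that $\zeta_j=1$ exactly when $T_{N_j}>T(f_{j-1})(1+\gamma\delta_j)$. By (13), and because $0\le T(f)-T(f_j)=o(\delta_j)$, a wrong guess at a large $j$ implies (a) or (b). By Fubini's theorem it suffices to show that a.s. infinitely many guesses are wrong.

We use Lévy's conditional Borel–Cantelli lemma (Doob (1953), Chapter VII). For adapted variables with values in $[0,1]$, it says that their sum and the sum of their successive conditional expectations a.s. converge or diverge together.

Let $\mathcal H_j$ be generated by $X_1,\dots,X_{N_j}$ and by $(\zeta_i,g_i)$, $i<j$. The guess is $\mathcal H_j$-measurable, and $\mathcal H_{j+1}$ determines whether it is correct. The likelihood is a product of factors, each involving only one of the independent pairs $(\zeta_i,g_i)$. So the odds of $\zeta_j=1$ given $\mathcal H_j$ are

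$$\mathcal L_j=E_{g_j}\prod_{i\le N_j}\{1+\delta_j^{1/2}g_j(X_i)\},$$

the expectation being over the prior law of $g_j$. The conditional probability of a wrong guess is at least $Z_j=\min(1,\mathcal L_j)/(1+\mathcal L_j)$. It remains to prove that $\sum Z_j=\infty$ a.s.

For this we change the filtration. Let $\mathcal D_j$ be generated by $(\zeta_i,g_i)$, $i<j$, and by the $j$-cells containing the observations of the whole infinite sequence. Then $Z_j$ is $\mathcal D_{j+1}$-measurable. The masses of the $j$-cells depend only on $f_{j-1}$, so $(\zeta_j,g_j)$ is independent of $\mathcal D_j$.

Let $Y_i$ be the index, modulo $Q$, of the subcell containing $X_i$. Let $E_0$ denote expectation for independent uniform $Y_i$, with the $j$-cells held fixed. Given $\mathcal D_j$, the vector $(Y_i)_{i\le N_j}$ has density $(1+\mathcal L_j)/2$ relative to this law. Hence

$$E(Z_j\mid\mathcal D_j)=\tfrac12E_0\min(1,\mathcal L_j). \tag{17}$$

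Let $\Pi_j$ count the pairs among the first $N_j$ observations which share a $j$-cell. Given $f$, its mean is $\binom{N_j}2\Delta_jT(f_{j-1})$ and its variance is $O(N_j^2\Delta_j)$. The probability that some cell holds more than $p$ observations is $O(N_j(N_j\Delta_j)^p)$. By (11) and the Borel–Cantelli lemma, a.s. the cell counts are eventually bounded by a fixed $p$, and $\Pi_j\sim\frac12N_j^2\Delta_jT(f)$. By (12) and (13),

$$V_j:=\delta_j^2q_j\Pi_j\sim\frac{8T(f)\log j}{(1+\varepsilon)^2}\le\frac{8\log j}{1+\varepsilon}. \tag{18}$$

Under $E_0$, $\mathcal L_j$ is a product over cells of independent factors with mean one. A cell with fewer than two observations contributes $1$. Because of the random sign, any other cell contributes

$$1+\delta_j\sum R(Y_i-Y_{i'})+O(\delta_j^2\log^2j),$$

the sum being over its pairs. The summands are uncorrelated, with mean zero and variance $q_j$. Taylor expansion gives, uniformly for $0\le t\le1$,

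$$\log E_0\mathcal L_j^t=\tfrac12t(t-1)V_j+O(\Pi_j\delta_j^3\log^2j)=\tfrac12t(t-1)V_j+o(1).$$

The last step uses (11) and $\Pi_j\delta_j^2=O(j\log j)$.

Let $E_*$ refer to the law obtained by tilting with $\mathcal L_j^{1/2}$. For fixed $0<x\le\frac12$ we have $E_*\mathcal L_j^{\pm x}=\exp(x^2V_j/2+o(1))$. By Markov's inequality, the tilted probability that $|\log\mathcal L_j|>xV_j$ tends to zero. Consequently

$$E_0\min(1,\mathcal L_j)=E_0\mathcal L_j^{1/2}\cdot E_*e^{-|\log\mathcal L_j|/2}\ge\exp\{-V_j/8-o(V_j)\}.$$

By (18) this is at least $j^{-1/(1+\varepsilon)-o(1)}$. So the sum of (17) diverges a.s., and a second use of Lévy's lemma finishes the proof. □

We can now establish (C).

THEOREM 2. (i) *The limits of Theorem 1 satisfy, for every $\omega\in\Omega$ and every $f\in W(\omega)$,*

$$\limsup_n\frac{T(f)-L_n}{\psi_n(\omega)}\le1\quad a.s.$$

(ii) *Let $\omega\in\Omega$ and $\varepsilon'>0$, and let $L_n'$ be any statistics, possibly depending on $\omega$. There is $f\in W(\omega)$ such that, a.s., either $L_n'>T(f)$ infinitely often or*

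$$\limsup_n\frac{T(f)-L_n'}{\psi_n(\omega)}\ge1-\varepsilon'.$$

PROOF. (i) Write $\psi=\psi_n(\omega)$ and $F(u)=(\psi-\omega(|u|))_+$. Take $K=F/\int F\in\mathcal K$; weights of this form go back to Sacks and Ylvisaker (1978). Then

$$\int K(u)\,\omega(|u|)\,du=\psi-\int KF=\psi-\|K\|\,\|F\|.$$

The support of $K$ shrinks to $0$, so $B(K)\le\psi-\|K\|\,\|F\|+o(\psi)$. By (10), $\|F\|=4(T\ell_n)^{1/2}/n$, and hence

$$2(2\ell_n)^{1/2}\tau_n(K)\le\|K\|\,\|F\|+2\sigma(2\ell_n/n)^{1/2}.$$

Also (10) gives $\psi\ge cn^{-2b/(2b+1)}$. Since $b<\frac12$, we have $(\ell_n/n)^{1/2}=o(\psi)$. Thus $e_n(f)\le(1+o(1))\psi$, and Theorem 1 applies.

(ii) Use Lemma 4 with $\gamma=\varepsilon$. In case (a), $L'_{N_j}>T(f)$. In case (b), Lemma 3 shows that the ratio is at least $(1-\varepsilon)/(1+\varepsilon)^2$ for large $j$. Take $\varepsilon$ small. □

Point estimates may err in either direction, and here knowledge of $\omega$ does help.

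THEOREM 3. *Let $\omega\in\Omega$ and $\varepsilon'>0$.*

(i) *There are estimates $T_n$, depending on $\omega$, such that*

$$\limsup_n|T_n-T(f)|/\psi_n(\omega)\le\tfrac12\quad a.s.$$

*for every $f\in W(\omega)$. For any estimates, this upper limit is a.s. at least $\frac12-\varepsilon'$ at some $f\in W(\omega)$.*

(ii) *For $T_n=L_n$, which does not depend on $\omega$, the upper limit is a.s. at most $1$ for every $f\in W(\omega)$. For any estimates $T_n$ there are $\omega'\in\Omega$, with $\omega'\le\omega$, and $f\in W(\omega')$ such that*

$$\limsup_n|T_n-T(f)|/\psi_n(\omega')\ge1-\varepsilon'\quad a.s.$$

PROOF. By Theorems 1(i) and 2(i), a.s. $0\le T-L_n\le(1+o(1))\psi_n(\omega)$ for large $n$. This is the upper bound in (ii).

Let $\hat\psi_n$ solve (10) with $L_n$ in place of $T$. Since $L_n\to T$ a.s., we have $\hat\psi_n\sim\psi_n(\omega)$. So $T_n=L_n+\frac12\hat\psi_n$ attains the upper bound in (i). The lower bound in (i) follows from Lemmas 3 and 4 with $\gamma=\frac12$ and $\varepsilon$ small.

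For the lower bound in (ii), take $\gamma=\varepsilon$ in Lemma 4, and let $\omega'$ be the function which Lemma 3 attaches to the resulting density. Along indices in case (a), the ratio of the error to $\psi_{N_j}(\omega')$ tends to infinity. Along indices in case (b), it is eventually at least $(1-\varepsilon)/(1+\varepsilon)^2$. □

We close by comparing rates. For $\omega(u)=Lu^{2s}$ with $0<s<\frac14$, equation (10) gives

$$\psi_n(\omega)=L\left\{\frac{(2s+1)(4s+1)\,T(f)\log\log n}{s^2L^2n^2}\right\}^{2s/(4s+1)}.$$

The limits $L_n$ achieve this bound without knowledge of $s$ or $L$. The adaptive rate of Efromovich and Low (1996) and Giné and Nickl (2008) has $\log n$ in place of $\log\log n$. There is no conflict, since the lower bound behind that rate concerns maximal risk, whereas here $f$ is fixed as $n$ grows.

If $f$ is bounded and $D(u)=O(|u|^{1/2})$, a bandwidth of $\ell_n^{1/2}/n$ in $e_n(f)$ shows that the same limits satisfy

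$$\limsup_n\,(n/2\ell_n)^{1/2}(T-L_n)\le2\sigma\quad a.s.$$

Fluctuations of the parametric order are thus obtained from smoothness $\frac14$ upward. The approach of Cheng and Serfling (1979), through the squared $L_2$ error of a density estimate, needs smoothness above $\frac12$.

Optimality of the constant has been proved only for the classes $W(\omega)$, $\omega\in\Omega$, and in the worst case over each class. The construction is also designed for asymptotics: its starting point $n_{j_0}$ is far too large for practical use.
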